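# The Machiavellian frontier of individually rational mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roth's impossibility theorem says that a marriage mechanism that is strategy-proof for both sides must sometimes be unstable. We show that if it is also individually rational, it must sometimes leave almost everybody single. Take $n$ men and $n$ women with unrestricted strict preferences, and any lottery over individually rational, strategy-proof mechanisms. At some profile whose only mutually acceptable pairs are $\lceil n/2\rceil$ disjoint couples, the lottery forms at most $1+\sqrt{2n+1}$ couples in expectation. If the mechanisms are non-bossy, the bound falls below two, which is tight up to a constant factor. Roth's theorem survives the weakening of strategy-proofness to boost-invariance, but this polynomial loss does not. We construct a lottery over individually rational, boost-invariant mechanisms that forms, in expectation at every profile, an $\Omega(1/\log n)$ share of the largest number of disjoint mutually acceptable couples.

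## 1 Introduction

This paper asks how many couples a matchmaker can form in the marriage market of Gale and Shapley (1962) under two constraints. Nobody may receive an unacceptable partner, and no man or woman may gain by misreporting. Roth (1982) shows that the resulting matching cannot always be stable. His theorem does not say whether the damage is a single blocking pair or most of the market.

Chen, Li, Yin, Zhang and Zhou (2024) study the boundary of Roth's theorem, which they call the Machiavellian frontier. They prove that it remains true when strategy-proofness is replaced by *boost-invariance*. This weaker axiom requires that an agent keep his assignment when he moves it up in his ranking and preserves the ranks above its new position. They also ask how far stability must be weakened before strategy-proofness becomes possible.

We test a very weak remnant of stability. A stable matching is individually rational, and it forms at least half as many couples as any individually rational matching. Our main result is that these two properties conflict with strategy-proofness even if one half is replaced by an arbitrarily small constant. The matchmaker may even draw the mechanism at random.

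The table gives the share of the maximum number of couples that the best lottery over individually rational mechanisms guarantees in expectation at every profile.

| Every mechanism in the lottery is | Best guaranteed share | Result |
|---|---|---|
| strategy-proof | $O(1/\sqrt n)$, and at least $1/n$ | Theorem 1 |
| strategy-proof and non-bossy | $\Theta(1/n)$ | Theorem 2 |
| boost-invariant | $\Omega(1/\log n)$ | Theorem 3 |

The losses in the first two rows occur at profiles with no competition at all. Each agent belongs to at most one mutually acceptable pair, and forming all these pairs is the only stable outcome. Theorem 1 also gives a profile at which every stable matching marries everybody, while the lottery forms only $O(n^{2/3})$ couples in expectation.

The closest earlier impossibility theorems are qualitative. Alcalde and Barberà (1994) show that strategy-proofness, individual rationality and efficiency are incompatible. Takagi and Serizawa (2010) show that no strategy-proof rule always matches mutual first choices while leaving single those who rank singlehood first. These results produce one failure in a small market. They cannot simply be replicated across many small markets, because a mechanism may use the reports in one part of the market to decide what happens in another. To our knowledge, no bound tending to zero was known for the guaranteed share under individual strategy-proofness.

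Stronger conclusions are known under stronger incentive axioms. Building on Pápai (2004), Rodríguez-Álvarez (2009) characterizes strategy-proof, individually rational, non-bossy and flexible coalition formation rules by an acyclicity condition on the permitted coalitions. The forest in our Theorem 2 is a relative of that condition. Kuwahara and Sugano (2026) prove that individual rationality and weak *group* strategy-proofness force $(n-1)^2$ blocking pairs in the worst case. They also show that individually strategy-proof mechanisms can do strictly better. Sugano (2026) computes the least unstable individually strategy-proof mechanisms in small markets. Theorem 1 needs no coalitional or non-bossiness assumption, and it holds at every market size.

The paper also relates to work on the size of truthful matchings. If only the men are strategic, deferred acceptance is strategy-proof (Dubins and Freedman, 1981) and guarantees one half. In house allocation, a lottery over truthful mechanisms guarantees $1-1/e$ (Krysta, Manlove, Rastegari and Zhang, 2019). If both sides are strategic but indifferent among acceptable partners, maximum size is attainable (Bogomolnaia and Moulin, 2004). The collapse therefore comes from strict preferences and strategic behavior on both sides together.

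Section 2 sets up the model, Section 3 proves the results, and Section 4 concludes.

## 2 Model

There are disjoint sets $M$ and $W$ of $n$ men and $n$ women. The side opposite to agent $i$ is $X_i$. A **preference** $P_i$ is a strict order on $X_i\cup\{i\}$, where $i$ stands for being single. Every profile $P=(P_i)_{i\in M\cup W}$ is admissible. We use "he" for an agent of either side.

Agent $i$ **lists** $j$ if $j\,P_i\,i$. The notation $P_i=(j,k,\dots)$ gives the listed agents in order. When a preference is specified by its list, the unlisted agents are put in a fixed index order.

A man and a woman who list each other form a **mutual pair**. A mutual pair is **isolated** if neither member belongs to another mutual pair. Let $\nu(P)$ be the largest number of disjoint mutual pairs.

A **matching** $\mu$ is a set of disjoint man–woman couples, and $|\mu|$ is their number. It is **individually rational** if all its couples are mutual pairs. It is **stable** if, in addition, no man and woman prefer each other to their assignments. Two agents who do so form a **blocking pair**.

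A **mechanism** $\varphi$ selects a matching $\varphi(P)$ at each profile, and $\varphi_i(P)$ is the assignment of $i$. It is individually rational, or stable, if all its outcomes are. It is **strategy-proof** if there are no $P$, $i\in M\cup W$ and $P_i'$ with $\varphi_i(P_i',P_{-i})\,P_i\,\varphi_i(P)$. It is **non-bossy** if an agent who changes his report without changing his assignment never changes the matching.

A **lottery** is a probability distribution over mechanisms that does not depend on the reports. A lottery over strategy-proof mechanisms is often called *universally* strategy-proof. A single mechanism is a special case.

**Definition 1** (Boost-invariance; Chen et al., 2024). A preference $P_i'$ is a **$(\varphi,P)$-boost** if every option that it ranks above $\varphi_i(P)$ has the same rank in $P_i'$ as in $P_i$. The mechanism $\varphi$ is **boost-invariant** if $\varphi_i(P_i',P_{-i})=\varphi_i(P)$ for all $P$, all $i$ and all such $P_i'$.

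Thus the options above the assignment in $P_i'$ form an initial segment of those above it in $P_i$. For a single agent, a boost truncates the list.

**Definition 2** (Reciprocal mechanism). Let $P^\circ$ be obtained from $P$ by deleting from every list the agents who do not list its owner. A mechanism is **reciprocal** if $\varphi(P)=\varphi(P^\circ)$ for all $P$.

Deferred acceptance is reciprocal. Only Theorem 2 assumes this property.

### 2.1 Boost-Invariance vs. Strategy-Proofness

Strategy-proofness implies boost-invariance (Chen et al., 2024, Proposition 1). The following example shows the kind of manipulation that the weaker axiom permits.

**Example 1.** Let every agent point to his favorite among those with whom he forms a mutual pair. Match two agents when they point to each other. This mechanism is individually rational and forms every isolated pair.

It is also boost-invariant. A boost by a matched agent changes neither his pointer nor his partner's. After a truncation by a single agent, either he points to nobody, or he points to the same agent, who still points elsewhere.

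It is not strategy-proof. Consider the lists

| $m_1$ | $m_2$ | $w_1$ | $w_2$ |
|---|---|---|---|
| $w_1$ | $w_1$ | $m_2$ | $m_1$ |
| $w_2$ | | $m_1$ | |

Here $m_1$ stays single, but he obtains $w_2$ by reporting $(w_2)$.

## 3 The Main Results

The starting point is the following known result, which our proofs do not use.

**Theorem 0** (Roth, 1982; Chen et al., 2024). *For $n\ge3$, no stable mechanism is strategy-proof, or even boost-invariant.*

Until Section 3.3, $\varphi$ is individually rational and strategy-proof. Following the option-set method of Barberà (1983), define the **menu** of agent $i$ by
$$A_i(P)=\{\varphi_i(P_i',P_{-i}) : P_i' \text{ is a preference of } i\}\setminus\{i\}.$$
Say that $i$'s list is **aimed at** $j$ if it contains $j$ and no agent above $j$ on it lists $i$. Three facts follow directly from the two axioms.

- The menu $A_i(P)$ does not depend on $P_i$, and each of its members lists $i$.
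- Agent $i$ receives the highest member of his menu that he lists, and is single if there is none.
- If $i$'s list is aimed at $j$, then $i$ receives $j$ if and only if $j\in A_i(P)$.

Since $\varphi$ may be bossy, one report can affect many menus. The next two lemmas identify menus that it cannot affect.

**Lemma 1.** *Let $P$ and $P'$ differ only in the preference of $b$, whose list is aimed at $a$ in both. If $b\in A_a(P)$, then $A_a(P)=A_a(P')$.*

*Proof.* Give $a$ an arbitrary list, the same in both profiles. The two lists of $b$ remain aimed at $a$, and $b$ has the same menu in both profiles. So $a$ and $b$ are matched in one profile if and only if they are matched in the other.

Giving $a$ the list $(b)$ shows that $b\in A_a(P')$. For $c\neq b$, giving $a$ the list $(c,b)$ then shows that $c\notin A_a(P)$ if and only if $c\notin A_a(P')$. ∎

**Lemma 2.** *Let $P_a=(b)$ and $P_b=(a)$, and let $z\ne b$ be on $b$'s side. Let $P$ and $P'$ differ only in the preference of $z$, whose list is aimed at $a$ in both. If $b,z\in A_a(P)$, then*
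$$A_a(P)=A_a(P')\quad\text{and}\quad A_b(P)=A_b(P').$$

*Proof.* The first equality is Lemma 1. Hence the hypotheses are symmetric in $P$ and $P'$, and $a$ and $b$ are matched at both.

Suppose that $c\in A_b(P)\setminus A_b(P')$, so that $c\ne a$. Obtain $Q$ and $Q'$ from $P$ and $P'$ by giving $b$ the list $(c,a)$. Then $b$ receives $c$ at $Q$ and $a$ at $Q'$. Since $a$ lists only $b$, we have $b\notin A_a(Q)$ and $b\in A_a(Q')$. The two lists of $z$ are still aimed at $a$, so Lemma 1 forces $z\notin A_a(Q')$.

Starting from $Q'$, give $a$ the list $(z,b)$. Then $a$ receives $b$, so $a$ is in $b$'s menu. They therefore remain matched when $b$ returns to the list $(a)$. The resulting profile is $P'$ with $a$'s list replaced by $(z,b)$. But $z\in A_a(P')$, so $a$ receives $z$ there, a contradiction. ∎

We now introduce the profiles used in the main proof. A **pool of size $s$** consists of a set $F=M_0\cup W_0$ of $s$ men and $s$ women, together with a profile at which every member of $F$

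1. lists all members of $F$ on the opposite side, and
2. ranks them above every agent outside $F$ with whom he forms a mutual pair.

An **orientation** $T$ assigns a direction to each of the $s^2$ man–woman pairs in $F$. Obtain $P(T)$ by deleting $b$ from $a$'s list whenever $T$ has $b\to a$. Thus an arrow $b\to a$ means that $b$ lists $a$ and $a$ does not list $b$.

For a pair $f$ in $F$, define $P(T,f)$ in the same way, except that $f$ is left mutual. Let $T^f$ be $T$ with $f$ reversed, so that $P(T,f)=P(T^f,f)$. We abbreviate $\{a,b\}$ to $ab$.

**Proposition 1.** *Let $\varphi$ be individually rational and strategy-proof, and fix a pool of size $s$. If $T$ and $f$ are drawn independently and uniformly, the probability that $\varphi$ forms $f$ at $P(T,f)$ is at most*
$$q(s)=\frac{1+\sqrt{4s-3}}{s}\le\frac{3}{\sqrt s}.$$

*Proof.* Put $N(a,T)=A_a(P(T))\cap F$. If $T$ has $b\to a$, then $P(T)$ and $P(T,ab)$ differ only in $a$'s list, which is aimed at $b$ in the latter. Hence
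$$b\in N(a,T)\iff T\text{ has }b\to a\text{ and }\varphi\text{ forms }ab\text{ at }P(T,ab).\tag{1}$$
In particular,
$$b\in N(a,T)\iff a\in N(b,T^{ab}).\tag{2}$$

**Step 1.** *For every $r\in F$ and every $T$, the sets $N(v,T^{rv})\setminus\{r\}$, for $v\in N(r,T)$, are pairwise disjoint.*

Suppose that $u$ belongs to the sets of two distinct agents $v,v'\in N(r,T)$. Then $T$ has the arrows $v\to r$, $v'\to r$, $u\to v$ and $u\to v'$. Let $C$ be the profile that agrees with $P(T)$ except for these four lists:

| $u$ | $v$ | $r$ | $v'$ |
|---|---|---|---|
| $v$ | $r$ | $v'$ | $u$ |
| $v'$ | $u$ | $v$ | $r$ |

We compute the partner of $v'$ at $C$ in two ways. Both computations begin as follows.

Let $x$ be one of $v,v'$, and let $x'$ be the other. At $P(T,rx)$, the lists of $r$ and $x$ are aimed at each other. The menu of $r$ there is $A_r(P(T))$, and the menu of $x$ is $A_x(P(T^{rx}))$. By (2) and the choice of $u$,
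$$v,v'\in A_r\qquad\text{and}\qquad r,u\in A_x.\tag{3}$$
Change $r$'s list to $(x)$, and then $x$'s list to $(r)$. By Lemma 1, (3) still holds.

At this profile $u$'s list is aimed at $x$, and the list of $x'$ is aimed at $r$. By Lemma 2, (3) is preserved whenever $u$ switches between two lists aimed at $x$, and whenever $x'$ switches between two lists aimed at $r$.

*First computation: $x=v$.* Make three changes in order.

1. Give $u$ the list $(v)$.
2. Give $v'$ the list $(u,r)$. It is aimed at $r$ because $u$ now lists only $v$.
3. Give $u$ the list $(v,v')$.

Each change preserves (3). Now change $v$'s list from $(r)$ to $(r,u)$, which preserves $A_r$ by Lemma 1. The resulting profile differs from $C$ only in $r$'s list. Hence $v'\in A_r(C)$, and $v'$ is matched with $r$ at $C$.

*Second computation: $x=v'$.* Make three changes in order.

1. Give $v$ the list $(r)$.
2. Give $u$ the list $(v,v')$. It is aimed at $v'$ because $v$ now lists only $r$.
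3. Give $v$ the list $(r,u)$.

Each change preserves (3). Now change $r$'s list from $(v')$ to $(v',v)$, which preserves $A_{v'}$ by Lemma 1. The resulting profile differs from $C$ only in the list of $v'$. Hence $u\in A_{v'}(C)$, and $v'$ is matched with $u$ at $C$.

Since $u\ne r$, the two computations contradict each other.

**Step 2.** We now count, as in the bound of Kővári, Sós and Turán (1954) for graphs without four-cycles.

Let $\pi$ be the probability in the proposition, and put $d(v,T)=|N(v,T)|$. Whether $f$ is formed at $P(T,f)$ does not depend on the direction that $T$ gives to $f$. So, by (1), the average of $d(v,T)$ over all $v\in W_0$ and all $T$ is $D=\pi s/2$.

Count the quadruples $(T,r,v,u)$ with
$$r\in M_0,\qquad v\in N(r,T),\qquad u\in N(v,T^{rv})\setminus\{r\}.$$
By Step 1, there are at most $2^{s^2}s(s-1)$ of them. Substituting $T'=T^{rv}$ and using (2), their number equals
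$$\sum_{T'}\sum_{v\in W_0}d(v,T')\bigl(d(v,T')-1\bigr)\ \ge\ 2^{s^2}s\,D(D-1),$$
where the inequality follows from convexity. Thus $D(D-1)\le s-1$. This gives $2D\le1+\sqrt{4s-3}$, and so $\pi=2D/s\le q(s)$. ∎

### 3.1 Impossibility Theorem with Individual Rationality

**Theorem 1.** *Fix any lottery over individually rational, strategy-proof mechanisms.*

*(i) Let $1\le k\le n$. There is a profile whose mutual pairs are exactly $k$ disjoint couples and at which*
$$\mathbb E\,|\varphi(P)|\le k\,q(n-k+1)\le\frac{3k}{\sqrt{n-k+1}}.$$
*For $k=\lceil n/2\rceil$, this gives $\mathbb E\,|\varphi(P)|\le1+\sqrt{2n+1}$.*

*(ii) There is a profile at which every stable matching has $n$ couples and $\mathbb E\,|\varphi(P)|\le5n^{2/3}$.*

*Proof.* We use the averaging principle of Yao (1977). It suffices to give a random profile of the required kind at which each single mechanism satisfies the bound in expectation.

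**Part (i).** Draw a uniformly random sequence $f_1,\dots,f_k$ of disjoint man–woman pairs, and make them mutual. For every other man–woman pair, toss an independent fair coin to decide which one of the two lists the other. Order all lists by index.

Put $s=n-k+1$ and fix $j$. Condition on the couples other than $f_j$, and let $F$ consist of the $s$ men and $s$ women outside them. Condition also on the coins of all pairs not contained in $F$.

The lists outside $F$ are now fixed, and no mutual pair joins $F$ to its complement. The profile is therefore distributed as $P(T,f_j)$ for a fixed pool, with $T$ and $f_j$ independent and uniform. By Proposition 1, $f_j$ is formed with probability at most $q(s)$. Individual rationality excludes all couples other than $f_1,\dots,f_k$, so summing over $j$ gives the bound.

If $k=\lceil n/2\rceil$, then $k\le s$ and $4s-3\le2n+1$, which gives the last assertion.

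**Part (ii).** The claim is trivial for $n\le125$. For larger $n$, put $s=\lceil n^{2/3}\rceil$ and set aside $s-1$ men and $s-1$ women as *reserves*. Apply the construction of part (i) to the remaining, *ordinary*, agents, with $k=n-2s+2$. Then append the reserves of the opposite side to the bottom of every ordinary list. Each reserve lists exactly the ordinary agents of the opposite side, in index order.

The members of $f_j$ are each other's best mutual partners, so every stable matching contains $f_1,\dots,f_k$. The $s-1$ remaining ordinary men form mutual pairs with all $s-1$ reserve women and with nobody else. The same holds with the sides exchanged. Hence every stable matching marries everybody.

The conditioning in part (i), with $F$ restricted to ordinary agents, again gives a pool of size $s$, because the reserves are at the bottom of the lists. Every mutual pair other than the $f_j$ contains a reserve. The expected number of couples is therefore at most
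$$\frac{3n}{\sqrt s}+2(s-1)\le5n^{2/3}.\qquad ∎$$

**Remark 1.** At the profile in part (i), every mutual pair that is not formed blocks the outcome. For $k=\lceil n/2\rceil$, an expected share $1-O(n^{-1/2})$ of the mutual pairs therefore block. Also, for $1\le k\le\sqrt n/4$ the bound in part (i) is less than one. So every individually rational, strategy-proof mechanism marries *nobody* at some profile with $k$ isolated pairs.

**Remark 2.** The share in part (i) vanishes whenever $n-k\to\infty$. It need not vanish when $k=n$, as the following bossy mechanism shows.

Identify perfect matchings with permutations. Call $ab$ *eligible* if the mutual pairs avoiding $a$ and $b$, together with $ab$, form an even perfect matching. Eligibility does not depend on the reports of $a$ and $b$. Two pairs $ab$ and $ac$ cannot both be eligible, because their perfect matchings would share $n-2$ couples and so differ by a transposition. Forming all eligible mutual pairs is therefore an individually rational, strategy-proof mechanism. A fair coin between this mechanism and its odd counterpart forms $n/2$ couples in expectation whenever the mutual pairs are exactly a perfect matching.

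### 3.2 A Tight Bound for Reciprocal Mechanisms

Every individually rational, strategy-proof, non-bossy mechanism is reciprocal. To see this, pass from $P$ to $P^\circ$ one agent at a time. Each agent deletes only entries outside his menu. His assignment is unchanged, and hence so is the matching.

**Theorem 2.** *Fix any lottery over individually rational, strategy-proof, reciprocal mechanisms. Let $1\le k\le n$ and $s=n-k+1$. There is a profile at which the members of $k$ disjoint couples list only each other, all other agents list nobody, and*
$$\mathbb E\,|\varphi(P)|\le\frac{k(2s-1)}{s^2}.$$
*For $k=\lceil n/2\rceil$, the bound is less than $2$.*

*Proof.* Fix one mechanism and $k-1$ disjoint couples whose members list only each other. Their lists stay fixed throughout. Let $F$ be the set of the other $2s$ agents. Define a bipartite graph $H$ on $F$ by joining $a$ and $b$ if they are matched when they list only each other and the rest of $F$ lists nobody.

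We show that $H$ is a forest, and so has at most $2s-1$ of the $s^2$ possible edges. Drawing the $k$ couples uniformly and averaging as in Theorem 1 then gives the result.

Let $v_0,\dots,v_p$ be a path in $H$. A profile is *supported* on this path if the agents on it list only their neighbors on it, and the rest of $F$ lists nobody.

**Step 1.** *At a supported profile, every isolated pair on the path is formed.*

We use induction on $p$. The case $p=1$ is the definition of $H$. For $p\ge2$, by reversing the path if necessary, it suffices to treat isolated pairs $v_jv_{j+1}$ with $j\ge1$. For these we use a second induction, on the number $\lambda$ of mutual pairs among $v_0,\dots,v_j$.

If $\lambda=0$, then $P^\circ$ is supported on the shorter path $v_1,\dots,v_p$, and we are done.

Otherwise, let $v_{i-1}v_i$ be the last of these $\lambda$ pairs. Since $v_jv_{j+1}$ is isolated, $i<j$. Because $\varphi$ is reciprocal, we may assume that
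$$P_{v_i}=(v_{i+1},v_{i-1})\qquad\text{and}\qquad P_{v_h}=(v_{h+1})\quad\text{for }i<h\le j.$$
For any profile $Q$, let $Q^-$ be $Q$ with $v_i$'s list replaced by $(v_{i+1})$. For $i<h\le j$, call a supported profile $Q$ *$h$-sensitive* if it agrees with $P$ on $v_0,\dots,v_{h-1}$ and
$$A_{v_h}(Q)\ne A_{v_h}(Q^-).$$

Suppose that $v_jv_{j+1}$ is not formed at $P$. It is formed at $P^-$ by the second induction, so $P$ is $j$-sensitive.

Let $Q$ be any $h$-sensitive profile. If we give $v_h$ the list $(v_{h-1})$ in $Q^-$, then $v_{h-1}v_h$ is an isolated pair preceded by $\lambda-1$ mutual pairs. It is formed by the second induction, so
$$v_{h-1}\in A_{v_h}(Q^-).$$
If $h=i+1$, this contradicts Lemma 1.

If $h>i+1$, choose a new list for $v_h$ as follows. If $v_{h-1}\notin A_{v_h}(Q)$, choose $(v_{h-1})$. Otherwise the two menus differ at $v_{h+1}$, and we choose $(v_{h+1},v_{h-1})$. Call the new profile $R$. In both cases $v_{h-1}v_h$ is formed at exactly one of $R$ and $R^-$. Agent $v_{h-1}$ has the same list in the two, so his menus differ, and $R$ is $(h-1)$-sensitive.

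Descending from $h=j$ to $h=i+1$ gives a contradiction.

**Step 2.** *The graph $H$ has no cycle.*

Suppose that $v_1,\dots,v_\ell$ is a cycle. Its length is even. For $0\le h\le\ell$, define a profile $Q^h$ as follows. Each of $v_1,\dots,v_h$ lists only his successor on the cycle. Every other agent on the cycle lists his successor and then his predecessor. The rest of $F$ lists nobody.

For $h\ge1$, let $z_h=1$ if $v_h$ receives his successor at $Q^h$, and let $z_h=0$ otherwise. Using $Q^{h-1}$ gives the same value, since $v_h$ has the same menu and the same first choice there.

Fix $1\le h<\ell$, and give $v_{h+1}$ the list $(v_h)$ in $Q^h$. The pair $v_hv_{h+1}$ is then isolated, and $v_\ell v_1$ is not mutual. Since $\varphi$ is reciprocal, Step 1 applies to the path $v_1,\dots,v_\ell$ and gives $v_h\in A_{v_{h+1}}(Q^h)$. So at $Q^h$ agent $v_{h+1}$ receives exactly one of his two neighbors. That is,
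$$z_h+z_{h+1}=1.$$
At $Q^\ell$ there is no mutual pair in $F$, so $z_\ell=0$. As $\ell$ is even, $z_1=1$, and $v_1$ is matched with $v_2$ at $Q^0$.

The profile $Q^0$ does not depend on where the numbering of the cycle starts. The same argument therefore matches $v_2$ with $v_3$ at $Q^0$, a contradiction. ∎

**Remark 3.** Draw a perfect matching uniformly in advance, and form those of its couples that turn out to be mutual. Each such mechanism is individually rational, strategy-proof and non-bossy. The lottery forms every mutual pair with probability $1/n$. So the best guaranteed share lies between $1/n$ and $4/n$, both in the reciprocal class and in the non-bossy class.

### 3.3 Possibility Theorem with Boost-Invariance

Example 1 forms all the couples at the profiles in Theorem 1(i), but it can do badly when agents compete. The next theorem covers every profile.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$, some lottery over individually rational, boost-invariant mechanisms satisfies*
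$$\mathbb E\,|\varphi(P)|\ge\frac{c\,\nu(P)}{\ln n}\qquad\text{at every profile }P.$$

The construction gives each mutual pair a weight that falls as its members have better prospects elsewhere. It then samples pairs by weight and discards conflicts. To keep an agent's lower choices from affecting his higher ones, the weights used to decide on a pair are computed with that pair's influence on the rest of the market removed. A contraction argument shows that this changes the weights only by a constant factor.

The recursion resembles those used to count matchings (Bayati et al., 2007). The sampling step is a form of contention resolution (Chekuri, Vondrák and Zenklusen, 2014).

*Proof.* Put
$$L=4+\ln n,\qquad\beta=1-\frac1L,\qquad\theta(t)=\Bigl(1+\frac tL\Bigr)^{-\beta}.$$
When $a$ lists $b$, let $U(a,b)$ be the set of agents who list $a$ and whom $a$ ranks above $b$.

**Step 1. The weights.** Let $S$ be either empty or a man–woman pair. Consider the following system, with one unknown in $(0,1]$ for each ordered pair $(a,b)$ such that $a$ lists $b$:
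$$y^S_{a,b}=\theta\Bigl(\sum_{j\in U(a,b)\setminus S}y^S_{j,a}\Bigr).\tag{4}$$
In the nonnegative variables $u=-\ln y$, it reads $u=\Phi^S(u)$, where
$$\Phi^S(u)_{a,b}=\beta\ln\Bigl(1+\frac1L\sum_{j\in U(a,b)\setminus S}e^{-u_{j,a}}\Bigr).$$
Changing every coordinate of $u$ by at most $t$ multiplies the argument of the logarithm by a factor between $e^{-t}$ and $e^t$. So $\Phi^S$ is a $\beta$-contraction in the maximum norm, and it has a unique fixed point $u^S$.

Removing $S$ deletes at most one term from each sum, and that term is at most $1$. Hence $\|\Phi^S(u)-\Phi^\varnothing(u)\|\le1/L$, and
$$\|u^S-u^\varnothing\|\le\beta\|u^S-u^\varnothing\|+\frac1L.$$
Therefore $\|u^S-u^\varnothing\|\le1$.

For a mutual pair $f=ab$, define
$$x_f^S=y^S_{a,b}\,y^S_{b,a},\qquad\omega_f^S=\frac{x_f^S}{L^2}+\frac{(x_f^S)^2}{L}.$$
We omit the superscript when $S$ is empty. With $K=e^4$, we have shown that
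$$\omega_f/K\le\omega_f^S\le K\omega_f.\tag{5}$$

**Step 2. Two estimates.** We claim that
$$\sum_{f\ni a}\omega_f\le5\quad\text{for every }a,\qquad\text{and}\qquad\sum_f\omega_f\ge\frac{\nu(P)}{16L}.\tag{6}$$

Let $b_1,\dots,b_d$ be the mutual partners of $a$, from best to worst. Put $t_0=0$ and $t_j=\sum_{i\le j}y_{b_i,a}$. By (4),
$$x_{ab_j}=(t_j-t_{j-1})\,\theta(t_{j-1}).$$
The increments $t_j-t_{j-1}$ are at most $1$. So every decreasing function $\gamma:[0,\infty)\to[0,1]$ satisfies
$$\int_0^{t_d}\gamma\ \le\ \sum_j(t_j-t_{j-1})\,\gamma(t_{j-1})\ \le\ 1+\int_0^{t_d}\gamma.\tag{7}$$
Apply (7) to $\theta$ and to $\theta^2$. Since $t_d\le n$, $\ln(1+n/L)\le L$ and $L\ge4$,
$$\sum_{f\ni a}x_f\le1+L^2\bigl((1+n/L)^{1/L}-1\bigr)\le1+(e-1)L^2\le2L^2,$$
$$\sum_{f\ni a}x_f^2\le1+\frac{L}{2\beta-1}\le3L.$$
These give the first part of (6).

For the second part, take a mutual pair $ab$, and note that $\theta\ge1/2$ on $[0,L]$. There are two cases.

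- The sum in (4) for $y_{a,b}$ exceeds $L$. Then (7) gives $\sum_{f\ni a}x_f\ge L/2$, so $\sum_{f\ni a}\omega_f\ge1/(2L)$. The same applies with $a$ and $b$ exchanged.
- The sums for $y_{a,b}$ and $y_{b,a}$ are both at most $L$. Then $x_{ab}\ge1/4$, so $\omega_{ab}\ge1/(16L)$.

In both cases,
$$\sum_{f\ni a}\omega_f+\sum_{f\ni b}\omega_f\ge\frac1{8L}.$$
Sum this over $\nu(P)$ disjoint mutual pairs. Each weight is counted at most twice, which proves (6).

**Step 3. The lottery.** Put $\delta=1/(20K^3)$. Before any report is made, draw independent uniform numbers $\rho_f\in[0,1]$, one for each man–woman pair. Form a pair $f=ab$ if and only if it is mutual and

- **(A)** $\rho_f<\delta\,\omega_f^f$, and
- **(B)** $\rho_g\ge\delta K^2\omega_g^f$ for every pair $g=aj$ with $j\in U(a,b)$, and for every pair $g=bj$ with $j\in U(b,a)$.

Suppose that two formed pairs $f$ and $g$ share an agent, who prefers his partner in $g$. Condition (A) for $g$ and (5) give
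$$\rho_g<\delta\,\omega_g^g\le\delta K^2\omega_g^f,$$
contrary to (B) for $f$. So each draw defines an individually rational mechanism.

By (5), a mutual pair $f$ is formed whenever $\rho_f<\delta\omega_f/K$ and $\rho_g\ge\delta K^3\omega_g$ for all the pairs $g$ in (B). By (6) and a union bound, the second event has probability at least $1-10\delta K^3=1/2$. It is independent of the first. Therefore
$$\mathbb E\,|\varphi(P)|\ge\frac{\delta}{2K}\sum_f\omega_f\ge\frac{\nu(P)}{640K^4L}.$$
Since $L\le7\ln n$ for $n\ge2$, this is the required bound.

**Step 4. Boost-invariance.** Fix the draw, an agent $a$, the preferences of the others, and a pair $f=ab$.

In (4) with $S=f$, consider the equations for $y^f_{i,j}$ with $i\ne a$. They involve neither $a$'s preference nor any unknown whose first index is $a$. This subsystem has a unique solution by the same contraction argument, so its solution does not depend on $a$'s preference.

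It follows that $y^f_{a,j}$ depends on $a$'s preference only through the set of agents ranked above $j$. It weakly increases when that set shrinks.

Suppose that $a$ is matched with $b$ and reports a boost. He still lists $b$, and the agents above $b$ form an initial segment of those who were above $b$ before. So $\omega_f^f$ weakly increases, and (A) still holds. The inequalities in (B) are now a subset of the previous ones, with unchanged values. Hence $a$ still receives $b$.

Suppose that $a$ is single and reports a boost. His new list is an initial segment of the old one. For each $b$ that remains on it, the test for $ab$ is unchanged and fails again. Hence $a$ stays single. ∎

## 4 Conclusion

The conflict in Roth's theorem reaches far beyond exact stability. For any fixed positive share, no weakening of stability that retains individual rationality and that share of the couples is compatible with strategy-proofness in large markets. Drawing a strategy-proof mechanism at random does not help.

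The number of couples also separates two axioms that stability does not. Strategy-proofness and boost-invariance are both incompatible with stability. For lotteries over individually rational mechanisms, however, the first costs a factor of order at least $\sqrt n$, while the second costs a factor of order at most $\log n$.

The negative results have two limits. They are worst-case statements, proved with lists that are correlated across agents. They also assume that truth-telling remains optimal after the lottery is drawn, so they do not cover random mechanisms that are strategy-proof only in the sense of stochastic dominance.

Two questions remain. First, for lotteries over general strategy-proof mechanisms, we locate the best share only between $1/n$ and $O(1/\sqrt n)$. By Theorem 2, beating the order $1/n$ requires mechanisms that respond to unreciprocated entries in the lists. Second, we do not know whether the logarithm in Theorem 3 can be removed, or whether a deterministic boost-invariant mechanism can give a comparable guarantee.
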